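# When One Number Is as Good as the State: Exact L2 Transmission Rates for Two Classes of Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real numbers per unit time a sensor must send to a remote actuator to keep an L2 gain below $\gamma>1$. We work in continuous time, with a disturbance entering at the control input, linear encoders and decoders, and transmission times fixed in advance. Our first class of plants is $\ddot x_1=\alpha x_1-\delta\dot x_1+u+w$ with $\alpha,\delta\ge0$, which includes the double integrator and the inverted pendulum. For every $\gamma>1$ and every state weight (penalizing position if $\alpha=0$), a single number $\dot x_1+\kappa x_1$ can replace the full state at the longest feasible sampling period, and this is optimal. For a second class, of any order, a conservation law gives the minimal rate in closed form. In particular, if only the control is penalized, the minimal rate of a stabilizable plant without poles on the imaginary axis is the sum of its unstable poles divided by $\log\gamma$.

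## I. INTRODUCTION

When a feedback loop is closed over a network, the designer chooses both when to transmit and what to transmit. Aspeel, Bako and Ozay [1] optimize the two together. They split the controller into an encoder and a decoder and minimize the number of scalar messages under an L2 gain constraint.

On a planar double integrator, their rank heuristic uses 8 messages, while a method that sends the full state uses 16. This is exactly one number per axis for each full-state transmission. The experiment suggests a question: *can an encoder discard half of the state at no cost, even when transmissions are already as rare as possible?* We answer it for a family of mechanical plants in continuous time. We also compute the exact optimum for plants where one number is not enough.

#### 1) Related works

The encoder-decoder problem is reduced to rank minimization in [1], [2] and, for several agents, in [3]. These works use convex relaxations, which give upper bounds on the number of messages.

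Full-state transmission is well understood [4]–[7]. The gain is governed by the longest sampling interval, and suitable controllers reset an estimate at each sample. Section III adapts these ideas and the completion of squares of [8] to our setting. We claim no novelty for it. Those results count transmission instants, leaving a factor of up to the state dimension undetermined in the number of scalars.

The sum of unstable poles is familiar from data-rate theorems [9], multirate stabilization over uncertain channels [10], and linear coding over Gaussian channels [11]. For single-input discrete-time plants, the product of the unstable pole moduli is the best complementary sensitivity peak [12]. Bit rates for $H_\infty$ control with an uncertain initial state are bounded in [13]. Section V borrows the idea of volume counting from this literature. Our channel, however, carries exact real numbers, and only the gain constraint limits the worth of a message.

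#### 2) Contributions

Our first contribution concerns a mass with nonnegative damping and zero or negative stiffness. We prove that one number per transmission is optimal (Theorem 1), so the best encoder saves exactly half of the messages.

Our second contribution is the exact minimal rate when the state cost is a suitable multiple of the squared ideal control (Theorem 2). This covers control-only costs and lossless plants. It also shows that Theorem 1 can fail with positive stiffness.

Both results use the continuous-time, infinite-horizon, input-disturbance model and Assumption 1 below. The experiment in [1] is in discrete time, with noise on all states, and we do not certify its optimality.

#### 3) Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\partial$ for $d/dt$. The space $H^2$ consists of functions with two square-integrable derivatives. Scalar functions act on symmetric matrices through their eigenvalues. Logarithms are natural.

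## II. PROBLEM STATEMENT

Consider the plant
$$\dot x=Ax+B(u+w),\qquad x(0)=0,\quad x(t)\in\mathbb R^{n_x}. \tag{1}$$
A controller has transmission times $0\le t_1\le t_2\le\cdots$, with finitely many in each bounded interval, and takes the form
$$m_k=E_k\big(x|_{[0,t_k]}\big)\in\mathbb R,\qquad u(t)=\sum_{t_k\le t}d_k(t)\,m_k. \tag{2}$$
Here $E_k$ is any linear functional and $d_k$ is locally square integrable. The controller is *admissible* if, for every $w\in L^2$, we have $x\in L^2$ and
$$\int_0^\infty\big(x^\top Qx+|u|^2\big)\le\gamma^2\int_0^\infty|w|^2. \tag{3}$$
Let $N(T)$ be the number of messages with $t_k\le T$.

**Problem 1.** Find $R(\gamma)$, the infimum of $\limsup_{T\to\infty}N(T)/T$ over admissible controllers, and a controller attaining it.

The following assumption holds throughout.

**Assumption 1.** We have $\gamma>1$ and $Q\succeq0$. The pair $(A,B)$ is stabilizable, and $(Q,A)$ has no unobservable eigenvalue on the imaginary axis.

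Put $\beta=1-\gamma^{-2}$. Under Assumption 1, the equation
$$A^\top P+PA+Q-\beta K^\top K=0,\qquad K=B^\top P, \tag{4}$$
has a unique solution $P\succeq0$ for which $A-\beta BK$ is Hurwitz [14, Ch. 13].

## III. REDUCTION TO AN ESTIMATION PROBLEM

This section gives a necessary condition and a sufficient condition for admissibility, and applies them to full-state transmission.

Equations (1) and (4) give
$$\partial(x^\top Px)=\beta|Kx|^2-x^\top Qx+2(Kx)^\top(u+w). \tag{5}$$
With $r=\gamma w-\gamma^{-1}Kx$, this becomes
$$\gamma^2|w|^2-x^\top Qx-|u|^2-\partial(x^\top Px)=|r|^2-|u+Kx|^2. \tag{6}$$
Introduce the auxiliary system
$$\dot e=(A+\gamma^{-2}BK)e+\gamma^{-1}Br,\qquad z=Ke. \tag{7}$$
When $u=0$, the state $x$ obeys (7). Let $G$ be the map $r\mapsto z$ from zero initial state, and let $\|G\|_t$ be its norm on $L^2[0,t]$. This norm is continuous and nondecreasing in $t$, and vanishes at $t=0$. Define
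$$L=\sup\{t:\|G\|_t\le1\}\in(0,\infty].$$

### A. A necessary condition

**Lemma 1.** Suppose that, under an admissible controller, $w\in L^2[0,t]$ makes every message with $t_k<t$ vanish. Then
$$\int_0^t\big(\gamma^2|w|^2-x^\top Qx\big)\ge x(t)^\top Px(t). \tag{8}$$
Equivalently, $\int_0^t|Gr|^2\le\int_0^t|r|^2$.

*Proof.* We have $u=0$ before $t$, so the equivalence follows from (6).

After $t$, continue the disturbance by $w=-\gamma^{-2}u$. This is well defined because $u$ is determined by the messages already sent. By causality, (3) holds on every interval $[0,T]$. Hence the left side of (8) is at least
$$\int_t^T\big(x^\top Qx+\beta|u|^2\big)\qquad\text{for every }T>t.$$
It follows that $u,w\in L^2$, and therefore $x\in L^2$. After $t$, equation (5) gives
$$x^\top Qx+\beta|u|^2+\partial(x^\top Px)=\beta|u+Kx|^2\ge0.$$
Integrate over $[t,T]$ and let $T\to\infty$ along a sequence on which $x(T)\to0$. ∎

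### B. A sufficient condition

All our decoders run
$$\dot{\hat x}=(A-\beta BK)\hat x,\qquad u=-K\hat x,\qquad \hat x(0)=0 \tag{9}$$
between transmissions. Each message is a linear function of the current error $e=x-\hat x$. On reception, $\hat x$ jumps by the message times a predetermined vector. The encoder can reproduce $\hat x$, so such a controller has the form (2). Between transmissions $e$ obeys (7), and $u+Kx=Ke=z$.

**Lemma 2.** Such a controller is admissible if, for every $r$, the inequality $\int_0^T|z|^2\le\int_0^T|r|^2$ holds for arbitrarily large $T$.

*Proof.* Let $w\in L^2$. At these times $T$, equation (6) gives
$$x(T)^\top Px(T)+\int_0^T\big(x^\top Qx+|u|^2\big)\le\gamma^2\|w\|^2.$$
This proves (3). Integrating (5) then gives
$$\beta\int_0^T|Kx|^2\le\gamma^2\|w\|^2+2\|u+w\|\Big(\int_0^T|Kx|^2\Big)^{1/2},$$
so $Kx\in L^2$. Finally, $\dot x=(A-\beta BK)x+B(\beta Kx+u+w)$ shows that $x\in L^2$. ∎

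### C. Transmitting the full state

**Lemma 3.** Every admissible controller transmits in each open time interval longer than $L$. Sending the full state with period $L$ is admissible. Consequently,
$$1/L\le R(\gamma)\le n_x/L, \tag{10}$$
and $n_x/L$ is the minimal message rate among controllers that send the full state at each transmission.

*Proof.* On an interval longer than $L$, some $r$ supported there has $\|Gr\|>\|r\|$, with norms taken over the interval. The state is zero beforehand, so earlier messages vanish. If the interval contained no transmission, Lemma 1 would be violated.

Conversely, sending the state resets $e$ to zero. Since $\|G\|_L\le1$, Lemma 2 applies. If $L=\infty$, no transmission is needed. ∎

## IV. ONE NUMBER PER TRANSMISSION

In this section we prove that the lower bound in (10) is attained for
$$\dot x_1=x_2,\qquad \dot x_2=\alpha x_1-\delta x_2+u+w,\qquad \alpha,\delta\ge0. \tag{11}$$
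Assumption 1 allows every $Q\succeq0$ if $\alpha>0$, and requires $Q_{11}>0$ if $\alpha=0$.

At period $L$, one disturbance already uses the entire gain budget. Subsection A studies this disturbance and derives the message from it. Subsection B bounds the effect of the uncertainty that the message leaves unresolved. Subsection C gives the controller.

### A. The critical mode

Write $\gamma e=(y,\dot y)^\top$. Then (7) reads
$$r=a(\partial)y,\quad z=b(\partial)y,\qquad a(s)=s^2+a_1s+a_0,\quad b(s)=b_1s+b_0,$$
where $(b_0,b_1)=K/\gamma$, $a_0=-\alpha-b_0/\gamma$ and $a_1=\delta-b_1/\gamma$.

Since $A-\beta BK$ is Hurwitz, its determinant $\beta P_{12}-\alpha$ is positive. Thus $P_{12}>0$, and $P\succeq0$ forces $P_{22}>0$. As $K=(P_{12},P_{22})$, we obtain
$$b_0>0,\qquad b_1>0,\qquad a_0<0,\qquad a_1+b_1>0. \tag{12}$$

**Lemma 4.** The period $L$ is finite. There is a smooth function $\varphi$ on $[0,L]$ such that, with $\rho=a(\partial)\varphi$ and $\psi=b(\partial)\varphi$,
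$$\varphi(0)=\dot\varphi(0)=0,\qquad \varphi,\dot\varphi,\rho,\psi\ge0,\qquad \rho(t)=\psi(L-t),\qquad \rho(0)=1.$$
Define
$$p(t)=\int_t^L(b_0\psi-a_0\rho)\ge0,\qquad \kappa=p(0)=(b_0-a_0)\int_0^L\psi>0.$$
Then
$$\dot\rho=a_1\rho-b_1\psi-p(t),\qquad \dot\psi=b_1\rho-a_1\psi+p(L-t). \tag{13}$$
Moreover, every $y\in H^2[0,L]$ satisfies
$$\int_0^L\big(\rho\,a(\partial)y-\psi\,b(\partial)y\big)=-\big(\dot y(0)+\kappa y(0)\big). \tag{14}$$

*Proof.* By (12), $a$ has a positive root that is not a root of $b$. Thus $G$ is unstable, $L<\infty$ and $\|G\|_L=1$.

The companion matrix of $a$ has positive off-diagonal entries. Nonnegative inputs from rest therefore give $y,\dot y\ge0$, and the impulse response $g$ of $G$ is positive. The operator
$$(Hr)(t)=(Gr)(L-t)=\int_0^{L-t}g(L-t-s)r(s)\,ds$$
is compact and self-adjoint, has norm one, and has a nonnegative kernel. Some unit vector $r$ has $|\langle Hr,r\rangle|=1$. Then $\rho=|r|$ satisfies $\langle H\rho,\rho\rangle\ge1$, so $H\rho=\rho$.

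Let $\varphi$ be the response to $\rho$ from rest. Since $H$ gains one derivative, $\rho$ is smooth. Also $\rho(0)=(G\rho)(L)>0$, so we can rescale to $\rho(0)=1$.

The function
$$\dot\psi+a_1\psi-b_1\rho=b_0\dot\varphi+(a_1b_0-a_0b_1)\varphi$$
vanishes at zero and has derivative $b_0\rho-a_0\psi$. It therefore equals $p(L-t)$. This is the second equation in (13), and reflection gives the first.

Finally, (13) shows that the integrand in (14) is $\partial(py+\rho\dot y)$. Since $p(L)=\rho(L)=0$, (14) follows. ∎

### B. Three inequalities

Set
$$\sigma=a_1^2-b_1^2-2a_0,\qquad q=b_0^2-a_0^2,\qquad \Omega=\pi/L,$$
and define
$$\chi(s)=a(s)a(-s)-b(s)b(-s)=s^4-\sigma s^2-q.$$

**Lemma 5.** The following inequalities hold:

1. $|a(-\kappa)|\le|b(-\kappa)|$;
2. $\kappa^2-\sigma\le\Omega^2$;
3. $q\le\kappa^2\Omega^2$.

*Proof.* Write $\hat\rho(s)=\int_0^Le^{st}\rho(t)\,dt$, and define $\hat\psi$ likewise. Apply (14) to $e^{st}$ and $e^{-st}$, using $\rho(t)=\psi(L-t)$ in the second case:
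$$a(s)\hat\rho(s)-b(s)\hat\psi(s)=-(s+\kappa), \tag{15}$$
$$a(-s)\hat\psi(s)-b(-s)\hat\rho(s)=(s-\kappa)e^{sL}. \tag{16}$$

**Inequality 1.** Let $\tau=\hat\psi(-\kappa)/\hat\rho(-\kappa)>0$. At $s=-\kappa$, these equations give
$$a(-\kappa)=\tau b(-\kappa),\qquad \tau a(\kappa)<b(\kappa).$$
It suffices to prove $\tau\le1$. Suppose $\tau>1$. Substituting $a(\kappa)=\tau b(-\kappa)+2a_1\kappa$ yields
$$\kappa\big(2a_1\tau-b_1(1+\tau^2)\big)<b_0(1-\tau^2)<0.$$
By (13), the function $h=\tau\rho-\psi$ satisfies
$$\dot h-(b_1\tau-a_1)h=\big(2a_1\tau-b_1(1+\tau^2)\big)\rho-\tau p(t)-p(L-t)\le0.$$
Thus $h\ge0$ before some $t_0\in[0,L]$ and $h\le0$ afterwards. By the definition of $\tau$,
$$0=\int_0^Le^{-\kappa t}h\ge e^{-\kappa t_0}\int_0^Lh=e^{-\kappa t_0}(\tau-1)\int_0^L\rho>0,$$
a contradiction.

**Inequalities 2 and 3.** Expanding the first equation in (13) in terms of $\varphi$ gives
$$v:=\sigma\dot\varphi-\varphi^{(3)}=p-a_0(\dot\varphi+a_1\varphi)+b_0b_1\varphi\ge0. \tag{17}$$
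For the sign, note that $\dot\varphi+a_1\varphi=\int_0^t(\rho-a_0\varphi)\ge0$. Differentiating gives $\dot v=-q\varphi$. Hence
$$\chi(\partial)\varphi=0,\qquad \ddot\varphi(0)=1,\qquad \varphi^{(3)}(0)=-\kappa. \tag{18}$$

Now $\chi(\kappa)=\kappa^2(\kappa^2-\sigma)-q$. If $\chi(\kappa)\ge0$, inequality 2 implies inequality 3. If $\chi(\kappa)<0$, inequality 3 implies inequality 2, and inequality 3 is immediate when $q\le0$. Three cases remain.

*Case (a): $\chi(\kappa)\ge0$.* Let $\zeta=\dot\varphi+\kappa\varphi$, which is nonnegative and not identically zero. Put $U=\ddot\zeta+(\kappa^2-\sigma)\zeta$. By (18),
$$U(0)=0,\qquad \dot U-\kappa U=-\chi(\kappa)\varphi\le0,$$
so $U\le0$. Multiplying by $\sin\Omega t$ and integrating by parts gives
$$0\ge\Omega\,\zeta(L)+(\kappa^2-\sigma-\Omega^2)\int_0^L\zeta\sin\Omega t\,dt.$$
This proves inequality 2.

*Case (b): $\chi(\kappa)<0$, $q>0$ and $\sigma\le0$.* By (17), $\dot\varphi$ is concave. Thus $\dot\varphi(\lambda t)\ge\lambda\dot\varphi(t)$ for $\lambda\in[0,1]$, and integration gives $\varphi(\lambda L)\ge\lambda^2\varphi(L)$. Therefore $\psi(\lambda L)\ge\lambda^2\psi(L)=\lambda^2$, and
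$$\kappa\ge b_0L/3\ge\sqrt q\,L/\pi.$$
This is inequality 3.

*Case (c): $\chi(\kappa)<0$, $q>0$ and $\sigma>0$.* Factor $\chi(s)=(s^2-\mu^2)(s^2+\omega^2)$ with $\mu>\omega>0$. Then $q=\mu^2\omega^2$ and $\kappa<\mu$.

Let $c=a+b$. Since $q>0$, we have $a_0+b_0>0$. With (12), this gives $c(\mu)>0$ and $c(-\mu)\le c(\mu)$. At $s=\mu$, add $c(-\mu)$ times (15) to $c(\mu)$ times (16). The coefficients of $\hat\rho$ and $\hat\psi$ both equal $\chi(\mu)=0$, so
$$c(\mu)(\mu-\kappa)e^{\mu L}=c(-\mu)(\mu+\kappa).$$
It follows that $(\mu-\kappa)e^{\mu L}\le\mu+\kappa$, and hence
$$\kappa\ge\mu\tanh(\mu L/2)\ge\mu\tanh(\omega L/2). \tag{19}$$

We claim that $\omega L<5\pi/6$. The function $v$ solves $\chi(\partial)v=0$ with initial values $(v,\dot v,\ddot v,v^{(3)})=(\kappa,0,0,-q)$. Thus
$$(\mu^2+\omega^2)v=\omega^2(\kappa\cosh\mu t-\mu\sinh\mu t)+\mu^2(\kappa\cos\omega t+\omega\sin\omega t).$$
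Since $\kappa<\mu$ and $\omega<\mu$, the first term on the right is at most $\mu^2\kappa e^{-\omega t}$.

Note that $e^{5\pi/6}>11$, so $\tanh(5\pi/12)>5/6$. If $\omega L\ge5\pi/6$, then (19) gives $\omega\le6\kappa/5$. At $t=5\pi/(6\omega)$ we would have
$$(\mu^2+\omega^2)v\le\mu^2\kappa\Big(\frac1{11}-\frac{\sqrt3}2+\frac35\Big)<0,$$
contradicting (17). This proves the claim.

By concavity, $\tanh(s/2)\ge s/\pi$ on $[0,5\pi/6]$. Equation (19) now gives $\kappa\ge\mu\omega L/\pi$, which is inequality 3. ∎

### C. The optimal controller

At each time $jL$, $j\ge1$, transmit $m_j$ and update the decoder (9) by
$$m_j=e_2+\kappa e_1,\qquad \hat x\leftarrow\hat x+\frac{m_j}{\dot\varphi(L)+\kappa\varphi(L)}\begin{bmatrix}\varphi(L)\\ \dot\varphi(L)\end{bmatrix}. \tag{20}$$
The denominator is positive because $\varphi,\dot\varphi\ge0$ and $\psi(L)=1$. The sensor may equally send $x_2+\kappa x_1$, since the decoder can subtract its own estimate. It then needs no memory.

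The following is our first main result.

**Theorem 1.** For the plant (11), under Assumption 1, the controller (9), (20) is admissible and
$$R(\gamma)=1/L.$$
For $M$ uncoupled copies of (11), with the same weight on each, the minimal rate is $M/L$, even if messages may mix the copies. In both cases, this is exactly half the minimal rate of full-state transmission.

*Proof.* We verify the hypothesis of Lemma 2 at $T=JL$ for every integer $J\ge1$.

*Removing the jumps.* The update (20) subtracts a multiple of $(\varphi(L),\dot\varphi(L))$ from $(y,\dot y)$ and leaves $\dot y+\kappa y=0$. On each period, subtract from $y$ the same multiple of the time-shifted mode $\varphi$ as is subtracted at the end of that period. This preserves the initial values and replaces the final values by those after the jump.

It also preserves $\int(r^2-z^2)$ over the period. Indeed, the cross term vanishes by (14), and $\int_0^L(\rho^2-\psi^2)=0$. We may therefore assume that
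$$y\in H^2[0,T],\qquad y(0)=\dot y(0)=0,\qquad (\dot y+\kappa y)(jL)=0\quad(0\le j\le J).$$

*Removing the endpoint.* Extend $y$ by $y(T)e^{-\kappa(t-T)}$ for $t>T$. The extension belongs to $H^2[0,\infty)$. On the added part, inequality 1 of Lemma 5 gives
$$r^2-z^2=\big(a(-\kappa)^2-b(-\kappa)^2\big)y^2\le0.$$
Integration by parts then yields
$$\int_0^T(r^2-z^2)\ge\int_0^\infty(r^2-z^2)=\|\ddot y\|^2+\sigma\|\dot y\|^2-q\|y\|^2.$$

*Using the zeros.* Wirtinger's inequality states that $\int\dot f^2\ge\Omega^2\int f^2$ when $f$ vanishes at both ends of an interval of length $L$. Apply it to $f=\dot y+\kappa y$ on every period and sum. The cross terms integrate to zero, leaving
$$\|\ddot y\|^2+\kappa^2\|\dot y\|^2\ge\Omega^2\big(\|\dot y\|^2+\kappa^2\|y\|^2\big).$$
By inequalities 2 and 3 of Lemma 5,
$$\int_0^T(r^2-z^2)\ge(\Omega^2-\kappa^2+\sigma)\|\dot y\|^2+(\kappa^2\Omega^2-q)\|y\|^2\ge0.$$
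The controller is therefore admissible, and it is optimal by (10).

*Several copies.* Separate controllers achieve rate $M/L$. For the converse, take an open interval longer than $L$ and a scalar input $r_0$ supported there with $\|Gr_0\|>\|r_0\|$ on that interval. The inputs $r_0\xi$, $\xi\in\mathbb R^M$, form an $M$-dimensional space.

Along their zero-control trajectories, each message is linear in $\xi$. If the interval contained fewer than $M$ messages, some $\xi\ne0$ would make them all vanish. Its trajectory would be a closed-loop trajectory violating Lemma 1. Thus every such interval contains at least $M$ messages, and the rate is at least $M/L$. Lemma 3 gives the full-state rate $2M/L$. ∎

## V. FROM ONE NUMBER TO SEVERAL

We now consider plants of any order for which the solution of (4) satisfies
$$Q=\theta K^\top K\qquad\text{for some }\theta\in[0,\beta]. \tag{21}$$
This includes the case $Q=0$. Subsection A finds a measure of uncertainty that grows at constant speed. Subsection B uses it to count messages exactly.

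### A. A conservation law

If $P=0$, then $K=0$ and no message is needed. Otherwise, write $P=S^\top S$ with $S$ of full row rank. By (4) and (21), $\ker P$ is $A$-invariant, so $Sx$ obeys an equation of the form (1). The inequalities in Lemmas 1 and 2 involve only $Sx$ and $Se$.

We work in these coordinates, keeping the same letters. Then
$$P=I,\qquad Q=\theta W,\qquad A+A^\top=(\beta-\theta)W,\qquad W:=BB^\top.$$
In the original coordinates, $\operatorname{tr}W=\operatorname{tr}(B^\top PB)$.

Consider the $H_\infty$ filtering Riccati equation
$$\dot Y=AY+YA^\top+\gamma^{-2}W+YQY, \tag{22}$$
and define, for $s\ge0$ and $Y\succeq0$,
$$f(s)=\gamma^{-2}+(\beta-\theta)s+\theta s^2,\qquad F(s)=\int_0^s\frac{dt}{f(t)},$$
$$\ell=F(1),\qquad \Phi(Y)=\operatorname{tr}F(Y).$$

**Lemma 6.** Along positive semidefinite solutions of (22), $\partial\Phi(Y)=\operatorname{tr}W$. If $0\preceq Y^+\preceq Y\preceq I$ and $\operatorname{rank}(Y-Y^+)\le1$, then $\Phi(Y)-\Phi(Y^+)\le\ell$.

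*Proof.* We have $\partial\Phi(Y)=\operatorname{tr}(f(Y)^{-1}\dot Y)$. By cyclicity of the trace, this equals
$$\operatorname{tr}\big(f(Y)^{-1}[Y(A+A^\top)+\gamma^{-2}W+\theta Y^2W]\big)=\operatorname{tr}W.$$

For the second claim, order the eigenvalues decreasingly. Rank-one interlacing gives $\lambda_i(Y^+)\ge\lambda_{i+1}(Y)$. Since $F$ is increasing, the difference is at most $F(\lambda_{\max}(Y))-F(\lambda_{\min}(Y^+))\le\ell$. ∎

### B. The exact rate

**Algorithm 1** (the schedule and directions are computed offline).

1. Start from $Y=0$.
2. Integrate (22) until $Y$ has eigenvalue $1$. Choose a corresponding unit eigenvector $v$.
3. Send $m=v^\top e$. Set $\hat x\leftarrow\hat x+mv$ in (9), and $Y\leftarrow Y-vv^\top$.
4. Return to step 2. Several messages may be sent at the same instant.

The following is our second main result.

**Theorem 2.** Under Assumption 1 and (21),
$$R(\gamma)=\operatorname{tr}(B^\top PB)/\ell.$$
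For all $T$, every admissible controller has $N(T)\ge R(\gamma)T-n_x$. Algorithm 1 is admissible and has $N(T)\le R(\gamma)T$. If $\operatorname{rank}P\ge2$, then $R(\gamma)>1/L$.

*Proof. Lower bound.* Fix an admissible controller and process its messages in order. At each time $t$ we construct a symmetric matrix $Y$ and disturbances $w_\xi$ on $[0,t]$, linear in $\xi$. They make all processed messages vanish and satisfy
$$x(t)=Y\xi,\qquad \int_0^t\big(\gamma^2|w_\xi|^2-x^\top Qx\big)=\xi^\top Y\xi. \tag{23}$$
Lemma 1 then gives $Y^2\preceq Y$, that is, $0\preceq Y\preceq I$. We start from $Y=0$.

On an interval $[s,t]$ between messages, let $Y$ follow (22). Given the final value of $\xi$, solve $\dot\xi=-(A^\top+QY)\xi$ backwards. Extend $w_{\xi(s)}$ by $w=\gamma^{-2}B^\top\xi$. Differentiation shows that $x=Y\xi$ solves (1) with $u=0$, and that
$$\partial(\xi^\top x)=\gamma^2|w|^2-x^\top Qx.$$
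Thus (23) persists. The resulting bound on $Y$ excludes finite escape.

On this family, the next message has the form $\eta^\top\xi$. If $\eta=0$, change nothing. Otherwise, choose $v$ with $\eta^\top v=1$ and $Yv=\lambda\eta$ for some $\lambda\ge0$. If $\eta\in\operatorname{range}Y$, a normalized preimage of $\eta$ works. If not, a suitable vector in $\ker Y$ works.

Put $\Pi=I-v\eta^\top$. The disturbances $w_{\Pi\xi}$ make the new message vanish and satisfy (23) with
$$Y^+=Y\Pi=\Pi^\top Y\Pi=Y-\lambda\eta\eta^\top.$$
Lemma 6 now gives
$$n_x\ell\ge\Phi(Y(T))\ge T\operatorname{tr}W-N(T)\ell.$$

*Message count of Algorithm 1.* Variation of constants in (22) preserves $Y\succeq0$, and the reset rule preserves $0\preceq Y\preceq I$. Each message replaces an eigenvalue $1$ by $0$, so it lowers $\Phi$ by exactly $\ell$. Hence $N(T)\ell\le T\operatorname{tr}W$. In particular, transmission times cannot accumulate.

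*Admissibility.* Between messages, $\dot e=Ae+B\tilde w$, where $\tilde w=\gamma^{-1}r+\gamma^{-2}Ke$. Each message lowers $|e|^2$ by $m^2$. Applying (6) to $e$, with zero control, gives
$$\int_0^t(|r|^2-|z|^2)=V(t)-|e(t)|^2,$$
where
$$V(t)=\int_0^t\big(\gamma^2|\tilde w|^2-e^\top Qe\big)-\sum_{t_k\le t}m_k^2.$$
We claim that
$$V\ge2\xi^\top e-\xi^\top Y\xi\qquad\text{for every }\xi. \tag{24}$$
Taking $\xi=e$ then gives $V\ge|e|^2$, and Lemma 2 applies.

Inequality (24) holds initially. Between messages, solve $\dot\xi=-A^\top\xi-Qe$ backwards from any final value. Then
$$\partial\big(V-2\xi^\top e+\xi^\top Y\xi\big)=|\gamma\tilde w-\gamma^{-1}B^\top\xi|^2+(e-Y\xi)^\top Q(e-Y\xi)\ge0,$$
so (24) persists. At a message, apply (24) before the jump to the vector $(I-vv^\top)\xi+mv$. This gives
$$V-m^2\ge2\xi^\top(e-mv)-\xi^\top(Y-vv^\top)\xi,$$
which is (24) after the jump.

*Strict inequality.* In the reduced coordinates, $A+A^\top\succeq0$, so $A$ has no stable eigenvalue. Stabilizability therefore implies controllability.

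Just before the first message of Algorithm 1, $Y$ dominates a positive definite controllability Gramian and has eigenvalue $1$. If its dimension is at least two, then $t_1\operatorname{tr}W=\Phi(Y)>\ell$. Lemma 3 gives $t_1\le L$, so $R(\gamma)>1/L$. ∎

**Corollary 1.** Let $\gamma>1$.

1. If $Q=0$, $(A,B)$ is stabilizable and $A$ has no eigenvalue on the imaginary axis, then
$$R(\gamma)=\frac1{\log\gamma}\sum_{\operatorname{Re}\lambda_i(A)>0}\operatorname{Re}\lambda_i(A).$$
2. If $A=-A^\top$, $(A,B)$ is controllable and $Q=BB^\top$, then
$$R(\gamma)=\frac{\operatorname{tr}(B^\top B)}{\gamma\arccos(1/\gamma)}.$$

*Proof.* In the first case, $\theta=0$ and $\ell=(2/\beta)\log\gamma$. In the reduced coordinates, $\operatorname{tr}W=(2/\beta)\operatorname{tr}A$ and $A$ has no stable eigenvalue. The discarded eigenvalues are stable, because $A=A-\beta BK$ on $\ker P$.

In the second case, $P=\beta^{-1/2}I$ solves (4) and is stabilizing by controllability. Thus $\theta=\beta$ and
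$$\ell=\gamma\beta^{-1/2}\arctan(\gamma\sqrt\beta)=\gamma\beta^{-1/2}\arccos(1/\gamma).$$
Both formulas follow from Theorem 2. ∎

## VI. EXAMPLES

The product $R(\gamma)L$ is the minimal average number of scalars per full-state period. By (10), it lies in $[1,n_x]$ when $L$ is finite.

*Planar double integrator.* Take two copies of (11) with $\alpha=\delta=0$ and $Q=I$. Theorem 1 gives $R(\gamma)L=2$ for every $\gamma>1$, against four numbers for the full state. The ratio observed in [1] is thus exact in this continuous-time counterpart. Up to scaling, each message is the position extrapolated $1/\kappa$ time units ahead.

*Undamped oscillator.* Take $\ddot x_1=-\omega_0^2x_1+u+w$ with $\omega_0>0$ and state cost $\dot x_1^2$. In the coordinates $(\omega_0x_1,\dot x_1)$, Corollary 1 gives
$$R(\gamma)=\frac1{\gamma\arccos(1/\gamma)},$$
independently of $\omega_0$. Since $P$ has rank two, $R(\gamma)L>1$ for every $\gamma>1$. The sign condition on $\alpha$ in Theorem 1 therefore cannot be dropped.

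*Uncoupled unstable modes.* Take $A=\operatorname{diag}(\lambda_i)$ with $\lambda_i>0$, $B=I$ and $Q=0$. Corollary 1 and (10), applied to each mode, give $L=\log\gamma/\max_i\lambda_i$. Thus $R(\gamma)L=\sum_i\lambda_i/\max_i\lambda_i$, which can take any value in $(1,n_x]$.

## VII. CONCLUSIONS AND FUTURE WORKS

We determined the minimal rate of linear messages for two classes of continuous-time plants with input disturbances. For a mass with nonnegative damping and zero or negative stiffness, one number replaces the state at the longest feasible period. For costs satisfying (21), uncertainty accumulates at constant speed and each optimal message removes a fixed amount of it.

We have not treated discrete time or disturbances entering away from the control input. It also remains open which higher-order plants, such as longer chains of integrators, need only one number per transmission.
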